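# Logarithmic-Size Neural Network Architectures for Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Rectified Linear Unit (ReLU) Neural Network (NN) architecture must be if it is guaranteed to control a nonlinear system to accuracy $\delta$. Existing guarantees approximate a Lipschitz feedback law, so their size is a power of $1/\delta$ whose exponent grows with the dimension. We show that $\Theta(\log(1/\delta))$ neurons are necessary and sufficient once an arbitrarily small set of initial states is excluded. This holds for fully actuated Lipschitz systems of dimension at least three and, over any finite horizon, for arbitrary Lipschitz systems driven by them. No continuous controller needs to exist. The NN has neither memory nor a clock, yet it reproduces the closed loop of any sampled finite-state controller. If no initial state may be excluded, polynomial size is unavoidable.

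## I. Introduction

Ferlez, Sun and Shoukry [1] asked for an NN architecture that can be chosen before training and is guaranteed to admit weights meeting a closed-loop specification. They assume that some controller with a known Lipschitz bound meets the specification robustly, and they size the NN to approximate that controller. Later guarantees also proceed by approximation [2], [3].

This route has two limits. First, approximating every Lipschitz function of $k$ variables to accuracy $\delta$ requires on the order of $\delta^{-k/2}$ weights, even with unlimited precision [4] and even in $L^p$ [5]. Second, the controllers that formal synthesis produces for temporal specifications [6], [7] are discontinuous and have memory. They provide no Lipschitz law to approximate.

In this paper, we remove both limits for a broad class of systems, at the price of an arbitrarily small set of initial states. One architecture of logarithmic size can reproduce the closed loop of every finite-state controller of a given resolution and memory size. We also prove that the logarithm is optimal and that the excluded set is necessary. Thus, reproducing a closed loop can take exponentially fewer neurons than approximating its feedback law.

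The idea is to let the plant read the controller's table. The NN repeats a small pattern around every point of a fine lattice. Each copy draws the state to a distance $r$ from its lattice point and then lets it spiral outward. The phase of the spiral selects the next lattice point. The copies expand at slightly different rates, so the single number $r$ can set all their phases independently. The NN never has to compute the dynamics accurately. Memory and elapsed time are recorded by the state's position on a system of disjoint lattice paths.

Several ingredients have precedents. Three-dimensional piecewise constant flows can compute [8], and fixed recurrent NNs can approximate functions [9]; in both cases the designer prescribes the dynamics exactly. The dependence of an escape phase on a regularization scale appears in [10]. Storing a table in a winding of a torus underlies the non-ReLU constructions of [11], [12]. We also use sliding modes [13], folding networks [14], and random wiring in the spirit of [15].

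## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $e_i$ for the coordinate vectors. We set $\operatorname{tri}(t)=\operatorname{dist}(t,\mathbb Z)$.

### B. Dynamical Model

**Definition 1 (Control System).** We consider systems
$$\dot x=a(x)+b(x)u,\qquad \dot y=f(x,y),\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^d$, $u\in U\subset\mathbb R^n$, $n\ge3$ and $d\ge0$, such that:

- $a$, $b$ and $f$ are bounded and Lipschitz, and $b(x)$ has a bounded inverse;
- $U$ and $U_0\subset\operatorname{int}U$ are compact and convex; and
- $-b(x)^{-1}a(x)\in U_0$ for every $x$.

We write $\zeta=(x,y)$ and $X=[0,1]^{n+d}$, and we let $\mathcal K$ bound $|\dot\zeta|$.

For $d=0$, this is a fully actuated system. For $d>0$, it is an arbitrary Lipschitz system driven through first-order actuators $x$. The $y$-system need not be controllable, and it may ignore some coordinates of $x$.

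Throughout, $C$ and $O(\cdot)$ denote constants depending only on $n,d,U_0,U$ and the bounds and Lipschitz constants in Definition 1. The letter $C_0$ denotes absolute constants. Both may change from line to line.

### C. Emulation of Symbolic Controllers

For $\delta$ a negative power of two, divide $X$ into cubic *cells* of side $\delta$. Each is the product of an $x$-cell and a $y$-cell.

**Definition 2 (Symbolic Controller).** A symbolic controller of resolution $\delta$ consists of a period $\tau\in(0,1]$, a finite memory set $Q\ni q_0$, and arbitrary maps $\mathrm{out}$ and $\mathrm{next}$. On reading cells $c_0,c_1,\dots$, it produces
$$u_k=\mathrm{out}(q_k,c_k)\in U_0,\qquad q_{k+1}=\mathrm{next}(q_k,c_k).$$

**Definition 3 (Emulation).** A trajectory $\zeta$ *$\Delta$-emulates* this controller up to time $T$ if there are times $0=t_0<t_1<\cdots\to\infty$ and cells $c_k$ such that, whenever $t_k<T$ and $\zeta([0,t_k])\subset X$:

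1. $|t_{k+1}-t_k-\tau|\le\Delta$;
2. $\zeta(t_k)$ is within $\Delta$ of $c_k$; and
3. on $[t_k,t_{k+1}]$, $\zeta$ stays within $\Delta$ of the solution of (1) that starts at $\zeta(t_k)$ with constant input $u_k$.

An emulating trajectory thus inherits every property that the controller enforces under sampling jitter, measurement error and state perturbation of size $\Delta$.

### D. ReLU Neural Network Architectures

An *architecture* is a directed acyclic graph. Each hidden neuron applies $\max\{0,\cdot\}$ to an affine function of its predecessors, and the outputs are affine. The weights are arbitrary real numbers. The *size* is the number of neurons plus connections. A network $\mathcal N$ is always used as the instantaneous feedback $u=\mathcal N(x,y)$.

## III. Problem Formulation

**Problem 1.** Given the constants in Definition 1 and numbers $\delta,\varepsilon,S$, find a small architecture with the following property. For every system (1) obeying those constants, and every symbolic controller of resolution $\delta$ with $|Q|\le S$, some weights make the closed loop $O(\delta)$-emulate the controller from all initial states in $X$ outside a set of volume $\varepsilon$.

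As in [1], the architecture may depend only on coarse bounds, while the weights may depend on the system and the controller. We drop the assumption of a Lipschitz controller, and we allow an exceptional set.

## IV. Logarithmic ReLU Architectures for Nonlinear Systems

**Theorem 1 (ReLU Architecture).** For all sufficiently small dyadic $\delta$, all $\varepsilon\in(0,\frac12]$ and all $S\ge1$, there is an architecture of size at most
$$C_0\,(n+d)^2\log\frac{S}{\delta\varepsilon}+C$$
with the following property. Take any system and controller as in Problem 1, and any horizon $T<\infty$; if $d=0$, then $T=\infty$ is also allowed. There are weights for which $\mathcal N$ takes values in $U$ and the closed loop $C\delta$-emulates the controller up to time $T$, from all initial states in $X$ outside a set of volume at most $\varepsilon$.

Let $\zeta_{\zeta_0\Psi}$ denote the trajectory from $\zeta_0$ under a feedback $\Psi$.

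**Corollary 1.** There is an architecture of size at most $C_0(n+d)^2\log\frac1{\delta\varepsilon}+C(K_{\rm cont})$ with the following property. For every $K_{\rm cont}$-Lipschitz $\Psi:\mathbb R^{n+d}\to U_0$ and every $T$ as above, some weights give
$$\|\zeta(t+s)-\zeta_{\zeta(t)\Psi}(s)\|\le\delta\qquad(t\ge0,\ 0\le s\le1)\tag{2}$$
for as long as $t+s<T$ and $\zeta$ stays in $X$. This holds outside a set of initial states of volume at most $\varepsilon$.

By (2), the sampled transitions of the NN closed loop are $\delta$-perturbations of those of $\Psi$. This is the property that [1] uses to transfer specifications.

**Theorem 2 (Lower Bounds).** Let $\delta$ be sufficiently small.

(a) Suppose $U_0$ has more than one point. There is a Lipschitz $\Psi$, independent of $\delta$, with the following property. Every $U$-valued network that satisfies (2) for $t=0$, $s=\sqrt\delta$ on a set of initial states of volume $\frac12$ has at least $\frac16\log_2\frac1\delta-C$ neurons.

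(b) Let $\dot x=u$, $d=0$ and $U_0=[-1,1]^n$. Suppose that for every $1$-Lipschitz $\Psi$, some network with $N$ neurons satisfies (2) for $t=0$ from *every* initial state. Then $N\ge\delta^{-n/3}/C$.

**Remark 1.** Theorem 1 fails for $n=2$, $d=0$. A controller with memory can prescribe paths that cross, whereas planar autonomous trajectories cannot cross. We make no claim about systems in which $a$ or $b$ depends on $y$.

**Remark 2.** Theorem 1 is an existence result. Its weights are extremely large and precise, and they are tuned to the exact plant. It shows that obstacles to small controllers in this setting must come from precision, noise or exceptional initial states.

**Proof Sketch:** The proof of Theorem 1 has two steps.

- *Step 1) One small architecture executes any table of lattice moves.* See Lemma 1 in Section V.
- *Step 2) Any symbolic controller can be written as such a table.* See Lemma 3 in Section VI.

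The Appendix combines the steps and proves Corollary 1. Section VII proves Theorem 2.

## V. Proof of Theorem 1, Step 1: One Architecture Executes Any Table

Let $V_0(x)=a(x)+b(x)U_0$, so that $0\in V_0(x)$. Choose a constant $\sigma>0$ such that every vector within Euclidean distance $8\sigma$ of $V_0(x)$ lies in $a(x)+b(x)U$. Choose a finite set $\mathcal V$ of rational vectors, *all of whose coordinates are nonzero*, that is $\sigma$-dense in the ball of radius $\mathcal K+\sigma$.

For a small spacing $\eta$, we use the coordinate $\xi=x/\eta$ and measure time in units of $\eta$, so that $\xi$ has the same velocity as $x$. The *sites* are the points $z\in\mathbb Z^n\cap[-R,R)^n$, where $R$ is the least power of two with $\eta R\ge2\mathcal K+4$. All claims concern sites with $\|\eta z\|\le2\mathcal K+3$, so the edge of this box plays no role. The *chamber* of $z$ is the unit cube centered at $z+e_3/2$, and its *axis* is $z+\mathbb Re_3$.

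Let $D$ be a large integer with $D\mathcal V\subset\mathbb Z^n$. There are three kinds of *moves* $m$, each with a displacement $w(m)$:

- a *fast* move with $w(m)=Dv$, for each $v\in\mathcal V$;
- a *slow* move with $w(m)=Dv$, for each $v\in\mathcal V$; and
- the *unit* moves, with $w(m)=\pm e_i$.

A fast move is *admissible* at $z$ if $v$ is within $3\sigma$ of $V_0(\eta z)$. The other moves are always admissible. A *table* assigns an admissible move $\mathrm{Tab}(z,c)$ to each site $z$ and $y$-cell $c$. We extend the outermost $y$-cells to cover $\mathbb R^d$, and we call the hyperplanes between $y$-cells *walls*.

**Lemma 1.** For a suitable constant $D$ and all small $\eta$, there is an architecture of size at most $C_0(n\log\frac1\eta+d\log\frac1\delta)+C$ with the following property. Fix the system, $\varepsilon>0$ and a sufficiently small $\ell>0$. Then there exist:

- a compact subset $G_z$ of each chamber, of volume at least $1-\varepsilon$; and
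- durations $\theta(z,m)\in[1/C,C]$ for the admissible moves, with $\theta\le D$ for fast moves and $\theta\ge D$ for slow moves.

For every table and every $\beta>0$, there are weights, with $\mathcal N$ valued in $U$, and a closed *pad* $P_z$ in each chamber, such that:

1. If $\xi(0)\in G_z$, then $\xi$ reaches $P_z$ within time $C$. Until then, $\xi(\cdot)$ does not depend on $y$.
2. Suppose $\xi(0)\in P_z$ and $y(0)\in c$ is at least $C\ell$ from the walls. With $m=\mathrm{Tab}(z,c)$, the trajectory first reaches $P_{z+w(m)}$ at a time within $\beta$ of $\theta(z,m)$. Until then, $\xi(\cdot)$ depends on $y$ only through $c$.

The rest of this section proves the lemma. We build a piecewise constant feedback, program it, show that it captures most initial states, and implement it as an NN. The three propositions are proved in the Appendix.

### A. A Piecewise Constant Feedback

*Tracks.* Fix $\mu\le\sigma/8$ with $\mu\le|v|/4$ for all $v\in\mathcal V$. For each move $m$, choose a polygonal *track* from $0$ to a point $w(m)+te_3$ with $\frac14<t<\frac12$. We require that:

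- its second vertex is close to $(e_2+e_3)/4$;
- consecutive segments have directions with positive inner product; and
- if $w(m)=Dv$, one long segment is nearly parallel to $v$, and the other segments have total length bounded independently of $D$.

The *commanded speed* is $|v|+\sigma$ on the long segment of a fast move, and $\mu$ on all other segments. Actual speeds will differ from these by at most $\mu/2$, and the rest of a move will take time at most $4/\mu$. We can therefore fix $D$ so large that fast moves take less than $D$ and slow moves take more than $D$.

Since $n\ge3$, a small perturbation of the vertices puts the tracks in general position. The tracks and their integer translates are then simple and pairwise disjoint, except at common initial points. No segment is parallel to a coordinate hyperplane. Away from their ends, the tracks miss every codimension-two coordinate flat through a chamber center, and hence every axis. No two second vertices are coplanar with the line $\mathbb Re_1$.

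Now replace the initial vertex of track $m$ by a *gate* $g_me_1$, with distinct $g_m\in[\ell,2\ell]$. For small $\ell$, all tracks become disjoint, and they meet the patches $z+\{\xi_3=0,\ \|\xi\|\le3\ell\}$ only at gates.

*Commands.* Let $r\ll\rho\ll\ell$. Around each site, taken as the origin, we assign commanded velocities on the following boxes. Where boxes overlap, a later item overrides an earlier one.

1. On the **chamber**, the command is $-\nu\operatorname{sgn}(\xi-e_3/2)$, componentwise.
2. On the **floor** $\{|\xi_i|\le3\ell\text{ for }i\ne3,\ -\rho\le\xi_3\le r^2\}$, component $i\ge3$ is $-\nu\operatorname{sgn}\xi_i$. In the four successive quadrants of $p=(\xi_1,\xi_2)$, the first two components are
$$\mu(-1,2+s),\quad\mu(-2,-1),\quad\mu(1,-2),\quad\mu(2,1).$$
The small *detuning* $s\ge0$ will depend on the site and the $y$-cell.
3. Consider a track segment with initial point $o$, unit direction $e$ and length $l$. Complete $e$ to an orthonormal basis by vectors $n_i$. On its **tube**
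$$\{0\le e\cdot(\xi-o)\le l+\rho,\ \ |n_i\cdot(\xi-o)|\le\rho\text{ for all }i\},$$
the command is the commanded speed times $e$, minus $\nu\sum_i\operatorname{sgn}(n_i\cdot(\xi-o))\,n_i$. Each tube overrides its predecessor on the track.
4. On the **column** $\{|\xi_i|\le\rho\text{ for }i\ne3,\ r^2\le\xi_3\le1-\rho\}$, the command is $-\mu e_3-\nu\sum_{i\ne3}\operatorname{sgn}((\xi-re_1)_i)\,e_i$.

Choose constants $\kappa\ll\nu\ll\mu$, independent of $\ell,\rho,r$, so that the following crossings are strictly forward for all velocities within $\kappa$ of the adjacent commands:

- from one floor quadrant to the next;
- from the floor into the first tube, near a gate;
- from a tube into the next, at a vertex;
- from the chamber or the last track segment into the side of the column; and
- from the column into the floor.

This is possible because, at each crossing, all adjacent commands have normal components of the same strict sign once $\nu$ is small. The gate and vertex crossings use the first two requirements on the tracks.

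*Inputs.* Partition the sites into a constant number of boxes, called *blocks*, and let $x_\Lambda$ be the position $\eta z$ of one site in block $\Lambda$. A command $v$ belonging to a site of $\Lambda$ is implemented by
$$u=b(x_\Lambda)^{-1}(v-a(x_\Lambda)).$$
With sufficiently many blocks and small $\eta$, the actual velocity is $A(\xi)+B(\xi)v$, where $A,B$ are Lipschitz and
$$|A|+|(B-I)v|\le\kappa,\qquad |B-I|\le\kappa.\tag{3}$$
Except on the long segments of inadmissible fast moves, every command is within $8\sigma$ of $V_0(x_\Lambda)$, so its input lies in $U$. We replace any input outside $U$ by a fixed $u_*\in U$.

An *ideal solution* is a Filippov solution for this feedback. That is, its input lies almost everywhere in the convex hull of the inputs on the adjacent full-dimensional pieces.

**Proposition 1 (Sliding).** Within one box, and one quadrant in the case of the floor, the argument of each $\operatorname{sgn}$ decreases in absolute value at rate at least $\nu/2$ until it vanishes. It then stays zero. Between these events, the solution obeys a Lipschitz differential equation determined by the signs of the arguments. In particular, it is forward unique there.

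### B. Programming the Table

By Proposition 1, solutions on the floor slide along the $p$-plane. We first describe this motion with the tubes ignored.

**Proposition 2 (Spiral).** Away from $p=0$, the quantity $|p_1|+|p_2|$ increases at rate at least $\mu/2$. Each turn multiplies the radius on the positive $p_1$-axis by a factor between $8$ and $32$.

Moreover, each site has a smooth function $\lambda(s)\in[8,32]$, with $\lambda'(0)\ne0$, such that the following holds. For each gate radius $g$ and small $s$, there is a phase $\varphi$ with this property: if $r'$ is small enough and $\log r'$ is within $\beta'$ of $\varphi+\mathbb Z\log\lambda(s)$, then the orbit through $(r',0)$ crosses that axis within $O(\beta')$ of $g$.

**Proposition 3 (Winding).** Let $\omega_1,\dots,\omega_J$ be differentiable at $0$, with nonzero derivatives, and let $\beta'\in(0,1)$. For all sufficiently small $\alpha>0$ and all real $\phi_1,\dots,\phi_J$, there are arbitrarily large $t$ such that
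$$\operatorname{tri}\big(t\,\omega_j(\alpha^j)-\phi_j\big)\le\beta'\qquad(j=1,\dots,J).$$

Concatenate the binary digits of the integers $z_i+R$ and of the coordinate indices of $c$. Let $j(z,c)$ be one plus the resulting integer, and give the pair $(z,c)$ the detuning $s=\alpha^{j(z,c)}$.

Apply Proposition 3 with $\omega_j=1/\log\lambda$, using the function $\lambda$ of the corresponding site, and put $r=e^{-t}$. By Proposition 2, we can choose $\beta',\alpha,r$ arbitrarily small so that, *for every pair $(z,c)$ simultaneously*, the orbit through $(r,0)$ passes within $O(\beta')$ of the gate of $\mathrm{Tab}(z,c)$.

Define
$$P_z=\{\xi:\|\xi-z-re_1-3r^2e_3\|\le r^2\}.$$
An ideal solution from $P_z$ lands on the plane within time $O(r^2)$, at $p=(r,0)+O(r^2)$. This changes its phase by only $O(r)$, so it also passes close to the selected gate.

It meets no other tube first. Indeed, tubes meet the floor's plane only within $O(\rho)$ of the gates. An orbit coming that close to a gate crosses the axis within $O(\rho)$ of it, and each orbit crosses the interval $[\ell/2,3\ell]$ at most once. It suffices to take $\rho$ much smaller than the gate spacing and $\beta'\ll\rho$.

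The solution therefore enters the selected tube near the center of its entrance face. It slides onto the track and follows it into the column of $z+w(m)$. There it reaches the column's sliding line while descending only $O(\rho)$, and it passes exactly through the center of the next pad.

As $\beta',\alpha,r\to0$, the elapsed time converges, uniformly over these solutions, to a number $\theta(z,m)$ independent of the table. To see this, consider the three stages.

- On the floor, the time spent in $|p_1|+|p_2|\le\iota$ is $O(\iota)$. Outside this region, the orbit traced backward converges to the $s=0$ orbit through the gate.
- The solution joins the track at a point tending to the gate, after a delay tending to zero. Its subsequent motion on the track is unique.
- It enters the column at a fixed point, and its motion there converges to the unique motion for $r=0$.

The bounds on $\theta$ follow from the choice of $D$.

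### C. Capturing the Initial State

Consider the chamber command alone, and follow a solution until it first reaches the axis. We claim that the initial points whose solutions meet a track form a null set.

We may assume that no coordinate initially equals that of the chamber center. By Proposition 1, the solution follows successive Lipschitz flows, with more coordinates centered in each. By general position, it can meet a track only in three ways:

- anywhere along a track, during the first flow;
- at one of finitely many points, with one coordinate centered; or
- at a track's endpoint on the axis, after at most $n-1$ flows.

Running these flows backward describes the initial points by finitely many Lipschitz maps of at most $2$, $2$ and $n-1$ parameters, respectively. Since $n\ge3$, the claim follows.

Choose a compact $G_z$ in the open chamber, of volume at least $1-\varepsilon$, that avoids this null set. The solutions and their arrival times on the axis depend continuously on the initial point. Hence, for small $\rho$, every ideal solution from $G_z$ enters the column without touching a tube or a floor, and then passes through the center of $P_z$. We fix such a $\rho$ before choosing the table and $\beta',\alpha,r$.

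### D. Implementation by a ReLU Network

Cut space by the grid $\frac14\mathbb Z^n$, and cut each resulting cube by the box faces and switching hyperplanes that meet it. Up to integer translation, this gives a constant number of convex pieces, each with a constant number of facets. These constants do not depend on $\ell,\rho,r$.

Each function $\operatorname{tri}(\xi_i-k/4)$, $k=0,\dots,3$, is computed exactly on the relevant range by an absolute value followed by $\log_2R+C_0$ folds $t\mapsto2^l-|t-2^l|$. Where $\operatorname{tri}(t)\le\frac14$, the signed offset of $t$ from the nearest integer is $\operatorname{tri}(t+\frac14)-\frac14$.

Let $E_i$ be the union of the copies of one piece that belong to the sites of one block. Let $u_i$ be their input for $s=0$. Form the maximum of zero, the excesses of the appropriate triangle waves over $\frac14$, the violations of the piece's inequalities at the signed offsets, and the distance to the bounding box of $E_i$. At constant extra cost, this gives a function $d_i\ge0$ that vanishes exactly on $E_i$. For a gain $K$, put
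$$M_0=0,\qquad M_i=\max\{M_{i-1},1-Kd_i\},\qquad\psi_i=M_i-M_{i-1}.$$
The $\psi_i$ are nonnegative and have sum at most one, with equality on $\bigcup_iE_i$. The support of $\psi_i$ shrinks to $E_i$ as $K\to\infty$.

Let $W_\Lambda$ be the sum of the $\psi_i$ over the first-quadrant floor pieces of block $\Lambda$, and let $W=\sum_\Lambda W_\Lambda$. For large $K$, wherever $W>0$ the point $\xi$ is within $\frac14$ of a single site $z$, and only that site's floor contributes to $W$.

If $t\in[0,2^k)$ is at least $\iota$ from the integers, its leading binary digit is $(t-2^{k-1})/\iota$ clipped to $[0,1]$. Subtracting that digit's contribution and repeating extracts all digits at constant cost per digit. Applied to $\xi_i+R+\frac12$ and $y_i/\delta$, this gives the digits $b_k$ of $j(z,c)-1$ whenever $W>0$ and $y$ is at least $\ell$ from the walls.

Starting from $Y=\alpha W$, apply
$$Y\leftarrow\max\{Y-b_k,\ \alpha^{2^k}Y\}$$
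for each digit. The result is $\alpha^{j(z,c)}W$ when the digits are exact, and it always lies in $[0,\alpha W]$. Define
$$\mathcal N=u_*+\sum_i\psi_i(u_i-u_*)+\sum_\Lambda\min\{W_\Lambda,Y\}\,\mu\,b(x_\Lambda)^{-1}e_2 .$$
This network has the stated size and takes values in $U$. Padding with unused pieces makes its architecture independent of the system and the table.

Freeze $y$ away from the walls. Then $\mathcal N$ is a convex combination of ideal inputs on pieces whose distance from $\xi$ tends to zero as $K\to\infty$. By the closure theorem for differential inclusions [16, §7], every sequence of its trajectories with $K\to\infty$, starting in a compact set, has a subsequence converging uniformly on bounded intervals to an ideal solution. Those solutions pass through the *centers* of the pads. Hence both assertions of Lemma 1 hold for frozen $y$ once $K$ is large.

Finally, $y$ affects $\mathcal N$ only where $W>0$. The ideal solutions above stay a positive distance from all floor pieces, except during the first $O(\ell)$ time units of a move. For large $K$, the actual trajectories do too. During that time $y$ moves by $O(\ell)$, so its digits remain exact. This proves Lemma 1. ∎

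## VI. Proof of Theorem 1, Step 2: Symbolic Controllers Are Tables

A *run* is a sequence of sites $z,z+Dv,\dots,z+kDv$, with $v\in\mathcal V$ and $k\ge1$. Its first site is its *start*. Some of its other sites are *exits*, and each exit is linked to the start of a different run.

A link from $z$ to $z'$ is drawn as a *staircase* of unit moves that corrects coordinates $1,\dots,n$ in order. Its $k$-th leg lies on the line
$$\{(z'_1,\dots,z'_{k-1},t,z_{k+1},\dots,z_n):t\in\mathbb R\}.$$
The next step depends only on the current site and on $z'$, so staircases with the same target merge consistently. A *conflict* is any other unintended meeting: between two runs, between a staircase and a run except at the link's two attachments, or between staircases with different targets.

**Lemma 2.** Suppose there are at most $M$ starts and exits. Let $Z$ be a finite set of further sites, each linked to a start. If $L\ge CM^2/\varepsilon$, the runs can be translated by vectors in $\{0,\dots,L-1\}^n$ so that:

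- the runs and the staircases from their exits have no conflicts; and
- the staircases from all but an $\varepsilon$ fraction of $Z$ have no conflict with them.

*Proof.* Translate the runs independently and uniformly at random. A run meets a line independent of its translation with probability at most $1/L$, because the translation must lie in an affine subspace of dimension at most $2<n$. This handles two runs, and also a staircase and an unrelated run.

Consider a staircase from $z$ to $z'$. Its legs $1,\dots,n-1$ lie in $\{\xi_n=z_n\}$. This hyperplane meets the source run only at $z$, since all coordinates of $v$ are nonzero. The line of leg $n$ is independent of the source's translation. Symmetrically, legs $2,\dots,n$ meet the target run only at $z'$, and the line of leg $1$ is independent of the target's translation.

Suppose legs $k$ and $k'$ of staircases with different targets meet. Choose a coordinate other than $k$ and $k'$. Then an endpoint of one staircase agrees in that coordinate with an endpoint of the other. This is impossible for distinct sites of one run, and otherwise has probability at most $1/L$.

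Thus a conflict among the runs and their staircases has probability $O(M^2/L)$. By the same arguments, a fixed site of $Z$ has a conflict with probability $O(M/L)$. Markov's inequality completes the proof. ∎

We now return to the original time scale. A *misread* is an arrival at a pad while $y$ is closer to a wall than Lemma 1 permits.

**Lemma 3.** There is an $\eta$, depending only on $\delta,\varepsilon,S$ and the constants, with
$$\log\tfrac1\eta\le C_0(n+d)\log\tfrac S{\delta\varepsilon}+C,$$
such that the following holds. For every symbolic controller in Problem 1 and all durations $\theta$ as in Lemma 1, there is a table with this property. Execute it with $\beta=\delta$. For all but an $\varepsilon$ fraction of the sites with $\eta z\in[0,1)^n$, every trajectory starting in $X$ with $\xi(0)\in G_z$ and having no misread before time $T+C$ will $C\delta$-emulate the controller up to time $T$.

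*Proof.* Put $M=CS\delta^{-(n+2d+1)}$, $L=\lceil CM^2/\varepsilon\rceil$ and $\eta=\delta^2/L$. Choose a multiple $h\in[\delta/2,\delta]$ of $\eta D$.

*Runs.* For each memory state $q$ and cell $c$, let $\gamma$ solve the $x$-equation from the center of the $x$-cell of $c$, with input $\mathrm{out}(q,c)$. Let $x_0\in\eta\mathbb Z^n$ be nearest to $\gamma(0)$. For $0\le k<\lceil\tau/h\rceil$, choose $v_k\in\mathcal V$ with
$$\Big|v_k-\frac{\gamma((k+1)h)-x_k}{h}\Big|\le\sigma,\qquad\text{and set}\quad x_{k+1}=x_k+hv_k .$$
By induction, $|x_k-\gamma(kh)|\le\sigma h$. Hence $v_k$ is within $2\sigma+O(\delta)$ of $V_0(x)$ for every $x$ within $O(\delta)$ of $x_k$, so its fast move is admissible there. Each segment from $x_k$ to $x_{k+1}$ gives a run whose only exit is its last site. Link these runs in order to form the *chain* of $(q,c)$.

Link the end of the chain to a *switch run* placed at the same point. It uses slow moves and has one exit for each $y$-cell $c'$, at successive sites. Link that exit to the chain of $(\mathrm{next}(q,c),c''\times c')$, where $c''$ is an $x$-cell nearest to $\gamma(\tau)$.

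Also place an initial switch run at the site nearest the center of each $x$-cell $c''$. Link its exits to the chains of $(q_0,c''\times c')$. Let $Z$ consist of the sites with $\eta z\in[0,1)^n$, each linked to the initial switch run of its half-open $x$-cell. Apply Lemma 2. Each run moves by at most $L\eta=\delta^2$ in each coordinate.

*The table.* Follow the runs and the staircases from their exits. At the switch exit labeled $c'$, leave if the current $y$-cell equals or touches $c'$; at the last exit, always leave. At each remaining site of $Z$, take the first step of its staircase. Assign arbitrary unit moves elsewhere. A conflict-free staircase from $Z$ stays in its $x$-cell, so the table follows it.

A switch run takes time $O(M\eta)=O(\delta^2)$, during which $y$ moves less than $\delta$. The exit for the cell initially containing $y$ is therefore taken if it is reached. Consequently, the exit actually taken identifies $y$ to within $O(\delta)$.

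*Timing.* Along each run of a chain, use the slow move when the sum of $\theta-D$ over the earlier moves is negative. Otherwise use the fast move. These sums stay bounded by $C$, so the run keeps its nominal schedule to within $O(\eta)$.

A chain has $O(1/\delta)$ links, each taking time $O(L\eta)=O(\delta^2)$. It has $O(1/\eta)$ moves, each with timing error at most $\eta\beta$. Thus the entire chain follows $\gamma$ to within $O(\delta)$ in position and in time.

*Emulation.* Let $t_0=0$, and let $t_k$ be the time at which the $k$-th noninitial switch run begins. If $\zeta(t_k)\in X$, the selected cell $c_k$ is within $O(\delta)$ of $\zeta(t_k)$, and the chain of $(q_k,c_k)$ is reached within time $O(\delta)$. This gives items 1 and 2 of Definition 3. Grönwall's inequality, applied first to $x$ and then to $y$, gives item 3. ∎

## VII. Lower Bounds

*Proof of Theorem 2(a).* Choose distinct $u_0,u_1\in U_0$, and set $\Psi=u_0+\min\{x_1^2,1\}(u_1-u_0)$.

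A network with $N$ neurons divides $X$ into at most $2^N$ convex polytopes on which it is affine. Each has surface area at most $2(n+d)$. For $\varrho=2^{-N}/C$, the points within $\varrho$ of their polytope's boundary therefore have total volume at most $\frac14$. Remove them from the set in the statement, leaving a set $E$ of volume at least $\frac14$.

If $\mathcal K\sqrt\delta>\varrho$, the result already follows. Otherwise, each trajectory from $E$ stays until time $\sqrt\delta$ in a ball of radius $\varrho$ on which $\mathcal N$ is affine. Since $U$ is bounded, $\mathcal N$ is $O(1/\varrho)$-Lipschitz there. Expanding both trajectories in (2) to first order and using the bound on $b^{-1}$ gives
$$|\mathcal N-\Psi|\le C\,2^N\sqrt\delta\quad\text{on }E.$$

Some line parallel to $e_1$ meets $E$, inside one polytope, in a set of length at least $2^{-N}/4$. This set contains three points at mutual distance at least $2^{-N}/12$. Their second divided difference vanishes for $\mathcal N$ and equals $u_1-u_0$ for $\Psi$. The error at one of them is thus at least $4^{-N}/C$. Hence $8^N\ge\delta^{-1/2}/C$. ∎

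*Proof of Theorem 2(b).* Place $M\ge\delta^{-n}/C$ centers in $X$, at maximum-norm distance at least $32\delta$ from each other and from $\partial X$. On the ball of radius $8\delta$ about each center $o$, independently choose either $\Psi(x)=o-x$ or $\Psi(x)=2\delta e_1$. Each of the $2^M$ choices extends to a $1$-Lipschitz controller.

We claim that $\mathcal N$ has a zero within $6\delta$ of $o$ exactly in the first case. In the second case, such an equilibrium would violate (2) at $s=1$.

For the first case, we use Horn's theorem [17]. Let $S_0\subset S_1\subset S_2$ be convex, with $S_0,S_2$ compact and $S_1$ open. A continuous map $F$ has a fixed point in $S_0$ if $F^j(S_1)\subset S_2$ for $1\le j<k$ and $F^j(S_1)\subset S_0$ for $k\le j<2k$. Take the balls of radii $6\delta,8\delta,9\delta$, and let $F$ be the closed-loop flow for time $1/(2k)$. The hypotheses follow from (2), since $8e^{-1/2}+1<6$. As $k\to\infty$, the fixed points accumulate at a zero of $\mathcal N$.

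We now count as in [18]. The network has $W=O(N^2)$ weights. For each of the $2^N$ activation patterns, the existence of a zero in a given ball is the feasibility of a linear system in $x$. Feasibility is determined by the signs of the minors of its augmented matrix. In total, there are at most $MC^N$ such minors, each a polynomial of degree $O(N)$ in the weights.

Any $P$ polynomials of degree at most $k$ in $W$ variables have at most $(C_0kP)^W$ sign patterns [19]. All $2^M$ patterns of zeros must occur, so $M\le CN^2(N+\log M)$. This gives $N\ge M^{1/3}/C$. ∎

## Appendix

### A. Proof of Proposition 1

Each command has the form $v_0-\nu\sum_i\operatorname{sgn}(l_i)n_i$. Here the $n_i$ are orthonormal and orthogonal to $v_0$, and $l_i$ is affine with gradient $n_i$. By (3), $\frac d{dt}|l_i|\le-\nu+\kappa$ almost everywhere that $l_i\ne0$. This proves the assertions about the arguments.

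While $l_i\equiv0$ for $i$ in an index set $I$, the equations $n_i\cdot(A+Bv)=0$, $i\in I$, determine the free components of $v$.	Indeed, their matrix $(n_i\cdot Bn_j)_{i,j\in I}$ is close to the identity. Substitution gives a Lipschitz vector field. ∎

### B. Proof of Proposition 2

Eliminating the sliding components gives $\dot p=A'(p)+B'(p)v$, where $v$ is the planar command. Here $A',B'$ are Lipschitz, and $A'$ and $B'-I$ are $O(\kappa)$. The four commands then give the stated growth rate and bounds per turn.

In the first quadrant, orbits are graphs solving $dp_2/dp_1=-k(p)$, with $k$ Lipschitz and close to $2$. Take orbits starting at radii $0\le r_1<r_2$. At $p_1=r_1$ their heights differ by $k(0)(r_2-r_1)(1+O(r_2))$. By Grönwall's inequality, continuing to $p_1=0$ changes this by a factor $1+O(r_2)$. Composing the four quadrants, the return map $H$ satisfies $H(0)=0$ and
$$H(r_2)-H(r_1)=\lambda(s)(r_2-r_1)(1+O(r_2)),\tag{4}$$
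where $\lambda(s)$ is the product of the four slopes at the origin. Only the first slope depends on $s$, and differentiation gives $(\log\lambda)'(0)=\frac12+O(\kappa/\mu)\ne0$.

Let $g_k=H^{-k}(g)\le8^{-k}g$. The errors in (4) are summable along this sequence, so $\lambda^kg_k$ converges to a positive number $e^\varphi$. The hypothesis on $r'$ therefore gives $r'=g_k(1+O(\beta'))$ for some large $k$. By (4), the turn starting near $g_i$ multiplies this relative error by $1+O(g_i)$. The product of these factors is bounded, so $H^k(r')=g(1+O(\beta'))$. ∎

### C. Proof of Proposition 3

By uniform recurrence of a linear flow on a torus, there is an $L_0$ such that every interval of length $L_0$ contains a $t$ with $\operatorname{tri}(t\omega_j(0))\le\beta'/2$ for all $j$.

Put $a_j=\omega_j(\alpha^j)-\omega_j(0)$, so $a_j\sim\omega_j'(0)\alpha^j$. For small $\alpha$,
$$\beta'/|a_{j+1}|\ge2/|a_j|\quad(j<J),\qquad \beta'/|a_1|\ge L_0 .$$
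Every interval of length $2/|a_j|$ contains one of length $\beta'/|a_j|$ on which $\operatorname{tri}(ta_j-\phi_j)\le\beta'/2$. Starting arbitrarily far out, choose nested intervals for $j=J,\dots,1$. The last contains a recurrence time, and adding the two estimates proves the claim. ∎

### D. Proof of Theorem 1

Take $\eta$ from Lemma 3 and the architecture from Lemma 1. It has the stated size. The initial states outside the sets $G_z$, or in chambers not covered by Lemma 3, have total volume $O(\varepsilon)$. If $d=0$, there are no walls and hence no misreads.

Suppose $d>0$, and fix $x(0)$ with $\xi(0)\in G_z$. By Lemma 1, the function $x(\cdot)$ and the pad arrival times, up to and including the first misread, are determined by the sequence of $y$-cells already read. There are $O((T+1)/\eta)$ moves before time $T+C$. The number of possible sequences is therefore bounded independently of $\ell$ and of the table.

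For each sequence, the map from $y(0)$ to the value of $y$ at the next arrival is the flow of $\dot y=f(x(t),y)$ for one fixed function $x(\cdot)$. Its inverse is $e^{C(T+1)}$-Lipschitz, and $y$ stays in a bounded set. Hence the values $y(0)$ whose first misread occurs at this arrival have volume at most $\ell$ times a constant independent of $\ell$ and $x(0)$.

Summing over the sequences and integrating over $x(0)$, we can choose $\ell$ in advance so that misreads affect volume at most $\varepsilon$. This choice does not change the architecture. Lemma 3 now applies, and replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

### E. Proof of Corollary 1

Here constants may also depend on $K_{\rm cont}$. Apply Theorem 1 to the controller with one memory state, period $h$ and dyadic resolution in $[h^2/2,h^2]$ that outputs $\Psi$ at the center of the measured cell.

Let $F$ be the closed-loop vector field of $\Psi$. Definition 3 gives
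$$\Big\|\zeta(t)-\zeta(t_k)-\int_{t_k}^tF(\zeta(s))\,ds\Big\|\le Ch^2\qquad(t_k\le t\le t_{k+1}).$$
An interval of length at most one meets $O(1/h)$ sampling intervals. Summing these errors and applying Grönwall's inequality bounds the left side of (2) by $Ch$. Taking $h=\delta/C$ proves the corollary. ∎
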